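# Consistent but Distorted: The Explanation Selected by Feature Dropout

Claude

*Autonomous unpublished manuscript*

**Abstract**—A neural additive model (NAM) explains its predictions through one mapping function per feature. When many features are informative, very different mapping functions predict equally well, and feature dropout is used to keep the model from relying on a few features. In this paper, we ask which explanation feature dropout selects. For conditionally independent features, the population answer is the true log-likelihood ratio $L$ at every dropout rate $\tau$. We prove that the answer on a training set is different. With $d$ symmetric discrete features and any sample size between $\omega(\log d)$ and $e^{o(d)}$, the mapping functions converge, up to a common scale, to
$$L+2\operatorname{arsinh}\Big(\frac{1-\tau}{\tau}\sinh\frac L2\Big).$$
This is linear in $L$ only at $\tau=1/2$. Other rates can reverse feature rankings and multiply the test error by an exponential factor. The distortion disappears at a sharp exponential sample size, which we compute. For subexponential samples, we also find the limit for asymmetric and block-dependent features.

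## 1 Introduction

Explainable models are valued in medicine and finance because a practitioner can read how each input affects a decision. Agarwal et al. [2] introduced the neural additive model (NAM) for this purpose. It adds up one learned function of each feature, and the plots of these functions are its explanation.

Recently, Kim et al. [1] showed that NAMs trained with different seeds disagree when several features are important. Their BayesNAM treats this disagreement as a signal of problems such as insufficient data. It relies on feature dropout, which omits each feature network with probability $\tau$ during training. Their theorem shows that feature dropout rewards the use of several identically distributed features. It does not say how credit is divided among unequal features, or among the values of one feature.

In this paper, we ask: **when many features are important, which explanation does feature dropout select?** One would expect the minimizer of the population loss, which is the true explanation for conditionally independent features. However, that loss is dominated by exponentially rare examples, which a training set of ordinary size does not contain. The training loss is dominated instead by rare *masks* applied to ordinary examples. This leads to a different explanation, and we compute it.

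Our contributions are the following.

- We find the limiting mapping functions for subexponential sample sizes. Features may be asymmetric, dependent within blocks, or exact duplicates.
- For symmetric, conditionally independent features, we find the limit at every exponential sample size, and the sharp threshold at which the true explanation is recovered.
- Below this threshold, and for evidence of unequal strengths, we prove that $\tau=1/2$ is the only rate that gives the true shapes. It is also the only rate that attains the Bayes error exponent.

## 2 Related Work

### 2.1 Neural Additive Model

Feature dropout entered NAMs because an additive model can shift contributions among correlated inputs [2]. Later work reduced the variation between runs with shared basis functions [3], examined non-identifiability [4], and used feature dropout to tie mapping functions to marginal effects [5]. Kim et al. [1] compare equal-weight classifiers that use one Gaussian feature or at least three. They show that the accuracy gap under dropout grows with $\tau$ on $[0,1/2]$.

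In contrast, we optimize over all mapping functions on a finite training set and identify the optimizer.

### 2.2 Dropout and Large Deviations

Dropout was proposed with rate $1/2$ for hidden units and with halved weights at test time [6]. For logistic regression, it has been studied as a regularizer [7], [8]. Recent asymptotic theories treat the training dynamics of two-layer networks [10], [11].

The closest work is that of Wager et al. [9]. In a Poisson topic model, they show that dropout preserves the Bayes decision boundary, and they argue that its bias should therefore be small. They also place naive Bayes at the limit $\tau\to1$. Our model has the same population property, yet the trained model keeps a bias of constant order. For symmetric features, naive Bayes already appears at $\tau=1/2$. We know of no earlier determination of this limit.

Several of our tools are classical. The product formula for the exponential loss under dropout appears in [12]. We use fractional moments as in Gallager [13], and tilting followed by a local limit estimate as in Bahadur and Ranga Rao [14]. The threshold is a freezing transition of the kind found in the random energy model [15], which has also been applied to multiple instance learning [16].

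## 3 Methodology

Section 3.1 sets up the data model and its population explanation. Section 3.2 gives the explanation selected on a training set.

### 3.1 Rethinking the Target of Feature Dropout

The label $y$ is uniform on $\{-1,1\}$. Given $y$, feature $x_i$ has law $P_i^y$ on a fixed finite set $\mathcal X$, with all probabilities at least a constant $\kappa>0$. Its log-likelihood ratio is
$$L_i(a)=\log\frac{P_i^+(a)}{P_i^-(a)}.$$
As $d\to\infty$, we assume that the empirical law of the pairs $(P_i^+,P_i^-)$ converges weakly to a law $\Pi$ with $\Pi(P^+\ne P^-)>0$. We write
$$\mathbb E_y\,\varphi(L)=\int\sum_aP^y(a)\varphi(L(a))\,d\Pi .$$

The model is *symmetric* if $\mathcal X=-\mathcal X$ and $P_i^-(a)=P_i^+(-a)$. The label-flip feature of [1] is symmetric, and so are its Gaussian features after symmetric binning.

A sufficiently wide feature network represents every function on $\mathcal X$. We therefore describe a NAM by $w=(\beta,f)$, with a bias $\beta$ and arbitrary functions $f_i:\mathcal X\to\mathbb R$. Fix $\tau\in(0,1)$, put $p=1-\tau$, and let $u_i$ be independent Bernoulli$(p)$ masks. For $n$ independent examples, the training loss is
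$$R(w)=\frac1n\sum_{j=1}^n\mathbb E_u\,\ell(M_j(w)),\qquad M_j(w)=y_j\Big(\beta+\sum_{i=1}^du_if_i(x_{ji})\Big),\tag{1}$$
where $\ell(m)=\log(1+e^{-m})$. The usual test-time rule displays $pf_i$.

We measure explanations by
$$\|f\|=\frac1d\sum_{i,a}|f_i(a)|,\qquad\|w\|=\frac{|\beta|}d+\|f\|.$$
Limits of random quantities are in probability, and "w.h.p." means with probability tending to one.

**Lemma 1** (cf. [8], [9]). *If the features are conditionally independent given $y$, then $\mathbb ER$ has the unique minimizer $(0,L)$ for every $\tau$. Under any dependence, if $n/\log d\to\infty$, then w.h.p. $R$ has a unique minimizer $\hat w=(\hat\beta,\hat f)$.*

Training need not reach $\hat w$ exactly. We call a possibly random sequence $w$ a *near-minimizer* if $\frac1d\log(R(w)/\inf R)\to0$. We consider two cases.

- **Case-I. Subexponential samples.** Given $y$, the features form independent blocks of size at most $k=k(d)$, with arbitrary dependence inside each block. Moreover, $n/\log d\to\infty$ and $k\log n=o(d)$.
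- **Case-II. Exponential samples.** The features are symmetric and conditionally independent, and $\frac1d\log n\to\alpha\in(0,\infty]$.

### 3.2 The Selected Explanation

For $s\in(0,1)$ and $\theta\in[0,1]$, define the increasing bijections of $\mathbb R$
$$H_s(z)=\log\frac{p+\tau e^{sz}}{p+\tau e^{-(1-s)z}},\qquad T_{s,\theta}=\big(\theta\,\mathrm{id}+(1-\theta)H_s\big)^{-1}.\tag{2}$$
We also use
$$r(g)=\frac p{p+\tau e^g},\qquad\psi(g)=\log(\tau+pe^{-g}),\qquad\mathrm{kl}(v)=v\log\frac vp+(1-v)\log\frac{1-v}\tau.$$

**1) Subexponential Samples: One Distortion for All Features.** The parameter $s$ balances the two classes. Put
$$\Delta(s)=\mathbb E_+\,\mathrm{kl}\big(r(sT_{s,0}(L))\big)-\mathbb E_-\,\mathrm{kl}\big(r(-(1-s)T_{s,0}(L))\big).$$
This function is continuous and strictly increasing (Lemma 2). If it has a root $s\in(0,1)$, we call the model *two-sided* and set $T=T_{s,0}$.

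Otherwise, we call the model *one-sided*. We then name the labels so that $\Delta>0$, and set
$$T(L)=\begin{cases}\log\dfrac{p(e^L-1)}\tau,&L>\log(1/p),\\[4pt]0,&\text{otherwise.}\end{cases}\tag{3}$$

We say that $T(L)$ is *non-lattice* if its law under $\mathbb E_+$ is not supported on any set $\delta\mathbb Z$. In the two-sided case this holds whenever the law of $L$ is not purely atomic.

**Theorem 1 (Feature Dropout Selects a Distorted Likelihood Ratio).** *In Case-I, let $f_i^*=T(L_i)$.*

*(a) For every near-minimizer $(\beta,f)$, there are random scalars $\lambda>0$ with $\|\lambda f-f^*\|\to0$.*

*(b) If the model is two-sided and $T(L)$ is non-lattice, then $\|\hat f-f^*\|\to0$.*

*Every symmetric model is two-sided with $s=1/2$, and then*
$$T(L)=L+2\operatorname{arsinh}\Big(\frac{1-\tau}\tau\sinh\frac L2\Big).\tag{4}$$

*Sketch of proof.* We tilt the mask probabilities so that each feature value is retained equally often in both classes. No additive model separates the tilted data, so the cost of the tilt gives a lower bound on $R$. The model $f^*$, with a suitable bias and scale, attains this bound on the exponential scale. For any other direction, a cheaper tilt already causes errors. A local limit estimate then determines the scale. (The full proof is in the Supplements.) ∎

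**2) Exponential Samples: A Sharp Threshold for Recovery.** For a symmetric pair $(P^+,P^-)$, define a probability law $Q_\theta$ and its average divergence by
$$Q_\theta(a)\propto P^+(a)\exp\!\Big(\theta\,\psi\big(\tfrac12T_{1/2,\theta}(L(a))\big)\Big),\qquad A(\theta)=\int\mathrm{KL}(Q_\theta\|P^+)\,d\Pi.$$
The function $A$ is continuous and strictly increasing, with $A(0)=0$ (Lemma 2). Put
$$\alpha_c=A(1),\qquad\text{where }Q_1\propto\tau P^++(1-\tau)\sqrt{P^+P^-}.$$

**Theorem 2 (The Distortion Ends at an Exponential Sample Size).** *In Case-II, let $\theta$ solve $A(\theta)=\min(\alpha,\alpha_c)$. Put $T=T_{1/2,\theta}$ and $f_i^*=T(L_i)$. Then conclusion (a) of Theorem 1 holds. If $T(L)$ is non-lattice, then also $\|\hat f-f^*\|\to0$. The map $T$ is the identity exactly when $\alpha\ge\alpha_c$.*

*Sketch of proof.* The sample now contains rare examples, so we tilt the examples as well as the masks. It contains examples typical of $Q_\theta$ when $A(\theta)<\alpha$. The population loss is governed by $Q_1$, which becomes available at $\alpha_c$. (The full proof is in the Supplements.) ∎

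## 4 Consequences

### 4.1 Identifying the Faithful Rate

**Corollary 1.** *Consider Case-II, or Case-I with symmetric, conditionally independent features and $\alpha=\theta=0$. Suppose that the support of $|L|$ contains two distinct positive values. Then the following are equivalent:*

*(i) $\tau=1/2$ or $\alpha\ge\alpha_c$;*

*(ii) $\inf_{\lambda>0}\|\lambda\hat f-L\|\to0$;*

*(iii) $-\frac1d\log(\text{test error})$ has the same limit for the trained classifier as for the Bayes classifier.*

*If (i) fails, the limit in (ii) is positive and the exponent in (iii) is strictly smaller.*

At $\tau=1/2$ we have $f^*=2L/(1+\theta)$. In Case-I, halving $f^*$ at test time therefore gives exactly $L$.

Below the threshold, $T$ is strictly concave on $(0,\infty)$ for $\tau<1/2$, and strictly convex for $\tau>1/2$. The map (4) has slope $1/\tau$ at zero and slope $2$ at infinity. At $\tau=0.1$, the rate chosen for three of the five datasets in [1], it inflates very weak evidence fivefold relative to very strong evidence.

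For an example, take $\mathcal X=\{-2,-1,1,2\}$ and a symmetric model with two equally common feature types:
$$P_A^+=(0.2,\,0.2,\,0.3,\,0.3),\qquad P_B^+=\big(\tfrac1{80},\tfrac38,\tfrac38,\tfrac{19}{80}\big).$$
Type A always gives weak evidence, whereas type B occasionally gives strong evidence. Table 1 shows that $\tau=0.1$ reverses their ranking. At that rate $\alpha_c\approx0.067$, so the threshold $e^{\alpha_cd}$ is about $5\times10^8$ for $d=300$.

**Table 1.** Mean absolute contributions, evaluated from (4).

| | True $L$ | $\tau=0.1$ | $\tau=0.3$ | $\tau=0.5$ | $\tau=0.7$ |
|---|---|---|---|---|---|
| Type A | 0.41 | 3.14 | 1.33 | 0.81 | 0.58 |
| Type B | 0.74 | 2.54 | 1.87 | 1.47 | 1.13 |
| Ratio B/A | 1.82 | 0.81 | 1.41 | 1.82 | 1.96 |

### 4.2 Locating the Limits of Inconsistency

The distortion in Corollary 1 is caused by insufficient data, since it disappears at $\alpha_c$. However, disagreement between models cannot reveal it. After scaling, all near-minimizers have the same limit, even when they are trained on independent datasets. By Markov's inequality, the same holds for draws from any distribution over models whose mean loss is within a factor $e^{o(d)}$ of the minimum.

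Theorem 1 exposes two further effects. First, its limit depends only on the marginal laws of the features. If every feature is duplicated $k$ times, each copy receives the full function $T(L_i)$. Thus, credit is not divided among duplicates.

Second, asymmetry causes its own distortion. The map $T_{s,0}$ has slopes $1/s$ and $1/(1-s)$ at $\pm\infty$, so it is nonlinear whenever $s\ne1/2$. In a one-sided model, (3) removes all evidence for one class from the normalized explanation. Such models exist: $P^+=(0.3,0.7)$, $P^-=(0.01,0.99)$ and $\tau=1/2$ give $\Delta(0+)\approx0.11$.

## 5 Conclusion

We determined the explanation that feature dropout selects when many discrete features are informative. It is reproducible across training sets, but it is generally a nonlinear transform of the true evidence. For symmetric, conditionally independent features, rate one half removes the distortion throughout the range of sample sizes studied.

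Our results are asymptotic, are averaged over features, and concern the unpenalized loss (1). Its minimum is exponentially small, so a fixed weight decay or the KL term of BayesNAM cannot be neglected. The limit under such penalties remains open.

## Supplements

### Proofs

For arrays indexed by $(i,a)$, write $\langle\mu,f\rangle=\frac1d\sum_{i,a}\mu_i(a)f_i(a)$. Operations on arrays are entrywise. The constants $c,C>0$ do not depend on $d$. We use $|M_j(w)|\le d\|w\|$ and the identities
$$\psi'=-r,\qquad\mathrm{kl}'(r(g))=-g,\qquad\psi(g)=-g\,r(g)-\mathrm{kl}(r(g)).\tag{5}$$
Since $(1+x)^\sigma\le1+x^\sigma$ for $x\ge0$ and $0<\sigma\le1$, we also have
$$\ell(m)\le\sigma^{-1}e^{-\sigma m}\qquad(0<\sigma\le1).\tag{6}$$

#### Proof for Lemma 1

With probability at least $1-2d|\mathcal X|(1-\kappa/2)^n$, every value of every feature occurs with both labels. On this event, the empty mask contributes a strictly convex, coercive function of $\beta$. The mask that keeps only feature $i$ contributes such a function of each $\beta+f_i(a)$. All other terms are convex and nonnegative. Hence $R$ has a unique minimizer, and the same argument applies to $\mathbb ER$.

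Under conditional independence, the log-odds given the retained features is $\sum_iu_iL_i(x_i)$. Thus $(0,L)$ minimizes the expected logistic loss for each mask separately. ∎

#### Preliminary Lemmas for Theorems 1 and 2

Call two-sided Case-I (with $\theta=0$) and Case-II (with $s=1/2$) *regular*. In these cases, put $s_+=s$, $s_-=1-s$, and
$$g^y=ys_yf^*,\qquad Q_i^y=P_i^ye^{\theta\psi(g_i^y)}/Z_i.$$
The normalizer $Z_i$ does not depend on $y$, because either $\theta=0$ or the model is symmetric. We have
$$\psi(g^+)-\psi(g^-)=H_s(f^*)-f^*,\qquad r(g^-)/r(g^+)=e^{H_s(f^*)}.$$
Therefore (2) is equivalent to the balance equation
$$Q^+r(g^+)=Q^-r(g^-)=:\nu.\tag{7}$$
In a symmetric model, $f_i^*$ is odd and $\nu_i$ is even.

In the one-sided case, put $s_+=1$, $g^+=f^*$, $Q^y=P^y$, and
$$\nu=P^+r(g^+)=\min(pP^+,P^-).$$

In all cases, $f^*$ is uniformly bounded and the entries of $Q^y$ are bounded away from zero. For $0\le\mu\le Q^y$, define
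$$K_y(\mu)=\langle Q^y,\mathrm{kl}(\mu/Q^y)\rangle,\qquad m(w,\mu)=\beta/d+\langle\mu,f\rangle.$$

**Lemma 2.** *The functions $\Delta$ and $A$ are continuous and strictly increasing. In all cases, $I:=\lim K_+(\nu)\ge\lim K_-(\nu)>0$, and the two limits are equal in the regular cases.*

*Proof.* Continuity follows by bounded convergence. The limits exist because each $K_y(\nu)$ averages a continuous function of $(P_i^+,P_i^-)$.

*Monotonicity of $\Delta$.* Fix $L\ne0$, and put $a=sT_{s,0}(L)$ and $b=(1-s)T_{s,0}(L)$. Both have the sign of $L$, and
$$p+\tau e^a=e^L(p+\tau e^{-b}).\tag{8}$$
By (8), $|a|$ and $|b|$ move in opposite directions as $s$ varies. Since $a/b$ increases with $s$, $|a|$ strictly increases and $|b|$ strictly decreases. The function $\mathrm{kl}(r(g))$ vanishes at zero and strictly increases as $g$ moves away from zero. Hence the first term of $\Delta$ strictly increases, and the second strictly decreases. Both terms are positive. The claim about $I$ in the regular cases follows from $\Delta(s)=0$ or from symmetry.

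*The one-sided case.* Let $s\downarrow0$, so that $a$ tends to a limit $a_0$. If $L<0$, then (8) keeps $b$ bounded, and so $a_0=0$. Suppose $L>0$. If $a_0>0$, then $b\to\infty$ and $p+\tau e^{a_0}=pe^L$. If $a_0=0$, then (8) gives $pe^L\le1$. Thus $a_0$ is the map (3).

By (7), applied at each $s$, and bounded convergence, the two terms of $\Delta(s)$ tend to $\lim K_+(\nu)$ and $\lim K_-(\nu)$. The claim follows because $\Delta>0$ and the second term is positive and decreasing in $s$.

*Monotonicity of $A$.* Fix a symmetric pair with $L\not\equiv0$, and put $g_\theta=T_{1/2,\theta}(L)/2$. By (7), $Q_\theta r(g_\theta)$ is even. Since $\psi'=-r$, the function $g_\theta$ uniquely minimizes the strictly convex map $g\mapsto\mathbb E_{Q_\theta}\psi(g)$ over odd $g$. Let $J_\theta$ be this minimum, and put $a_\theta=\mathrm{KL}(Q_\theta\|P^+)$. Then
$$\begin{aligned}\mathrm{KL}(Q_{\theta'}\|Q_\theta)&=a_{\theta'}-a_\theta-\theta\big(\mathbb E_{Q_{\theta'}}\psi(g_\theta)-J_\theta\big)\\&\le a_{\theta'}-a_\theta-\theta(J_{\theta'}-J_\theta).\end{aligned}$$
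Let $\theta'>\theta$. Adding the inequality with the indices exchanged gives $J_{\theta'}\ge J_\theta$. Hence $a_{\theta'}-a_\theta\ge\mathrm{KL}(Q_{\theta'}\|Q_\theta)$.

If $Q_{\theta'}=Q_\theta$, then $g_{\theta'}=g_\theta$, and so $\psi(g_\theta)$ is constant. As $g_\theta$ is odd, this forces $L\equiv0$. Thus $a_{\theta'}>a_\theta$, and we integrate over $\Pi$. ∎

From now on, $A$ denotes $A(\theta)$ in Case-II and $0$ in Case-I. Put
$$\Lambda=e^{-d(A+I)},\qquad\beta^*=-d\langle\nu,f^*\rangle,\qquad w^*=(\beta^*,f^*).$$
For an example with label $y$ (only $y=+1$ in the one-sided case), let
$$S_j=\log\mathbb E_ue^{-s_yM_j(w^*)}=-ys_y\beta^*+\sum_i\psi(g_i^y(x_{ji})).$$
By (5), $S_j$ has mean $-dK_y(\nu)$ when the features have marginals $Q_i^y$.

Let $\gamma_y$ be the weak limit of $\frac1d\sum_{i,a}Q_i^y(a)\delta_{yf_i^*(a)}$. Call example $j$ *$\varepsilon$-atypical* if
$$W_1\Big(\frac1d\sum_i\delta_{y_jf_i^*(x_{ji})},\,\gamma_{y_j}\Big)>\varepsilon,$$
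where $W_1$ is the Wasserstein distance.

**Lemma 3 (Upper bound).** *In all cases, $\inf R\le\Lambda e^{o_P(d)}$. In the regular cases, $\frac1n\sum_je^{S_j}\le\Lambda e^{o_P(d)}$. Moreover, for each $\varepsilon>0$ there is $c>0$ such that, w.h.p., the $\varepsilon$-atypical examples contribute at most $\Lambda e^{-cd}$ to this average.*

*Proof.* In the regular cases, the first claim follows from the second and (6). On a compact interval, $W_1$ is determined up to any fixed error by finitely many Lipschitz test functions. Hoeffding's inequality therefore bounds the probability of being atypical.

*Case-I.* A sum of uniformly bounded functions of single features deviates from its mean by $\varepsilon d$ with probability at most $2e^{-c\varepsilon^2d/k}$. Since $k\log n=o(d)$, we may take a union bound over the examples. Thus w.h.p. no example is atypical, and $\max_jS_j\le-dI+o_P(d)$. This settles the two-sided case.

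In the one-sided case, fix $\eta>0$. Consider the model $t(\beta^*-\eta d,f^*)$ with $t=\max(1,2I/\eta)$. By (6), a positive example has loss at most $te^{\eta d+S_j}$.

For a negative example, note that $f^*\ge0$ and that $\nu=P^-$ wherever $f^*>0$. Under every mask, its margin is therefore at least
$$t\Big(\eta d+d\langle P^-,f^*\rangle-\sum_if_i^*(x_{ji})\Big).$$
W.h.p. this is at least $t\eta d/2\ge dI$ for all negative examples. Hence $\inf R\le\Lambda e^{2\eta d}$ w.h.p.

*Case-II.* Here $\beta^*=0$. Put $Z=\prod_iZ_i$ and $\mathbf Q^y=\bigotimes_iQ_i^y$. Since
$$\log Z_i=\theta\,\mathbb E_{Q_i^y}\psi(g_i^y)-\mathrm{KL}(Q_i^y\|P_i^y),$$
we have $\log Z=-d(\theta I+A)+o(d)$.

For any event $F$ about one example, $\mathbb E[e^{\theta S_j}\mathbf 1_F\mid y_j=y]=Z\,\mathbf Q^y(F)$. As $0<\theta\le1$, Markov's inequality gives, with probability at least $1-1/d$,
$$\frac1n\sum_{j:F}e^{S_j}\le\frac1n\Big(\sum_{j:F}e^{\theta S_j}\Big)^{1/\theta}\le\frac{(dnZ)^{1/\theta}}n\max_y\mathbf Q^y(F).$$
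The prefactor is $\Lambda e^{o(d)}$. This is immediate if $\theta=1$, and follows from $n=e^{dA+o(d)}$ if $\theta<1$. Take $F$ to be the whole space, and then the atypical event, for which $\mathbf Q^y(F)\le Ce^{-cd}$. ∎

**Lemma 4 (Lower bound).** *Fix $\eta>0$. W.h.p., simultaneously for all $w\ne0$, $y=\pm1$ and $0\le\mu\le Q^y$,*
$$y\,m(w,\mu)\le-\eta\|w\|\quad\Longrightarrow\quad R(w)\ge e^{-d(A+K_y(\mu)+\eta)}.$$

*Proof.* Fix a small $\varepsilon>0$, and take $k=1$ in Case-II. We first show that w.h.p. there is a set $\mathcal J_y$ of examples with label $y$ that has two properties:

- $|\mathcal J_y|\ge ne^{-dA}/4$.
- Within $\mathcal J_y$, the frequency of $\{x_i=a\}$ is within $3\varepsilon$ of $Q_i^y(a)$. For $i,l$ in different blocks, the frequency of $\{x_i=a,x_l=b\}$ is within $3\varepsilon$ of $Q_i^y(a)Q_l^y(b)$.

In Case-I, take all examples with label $y$. Hoeffding's inequality and a union bound over $O(d^2)$ events suffice, because $n/\log d\to\infty$.

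In Case-II, let $\mathbf Q'=\bigotimes_i((1-\varepsilon)Q_i^y+\varepsilon P_i^y)$, and let $\Gamma$ be its density with respect to $\bigotimes_iP_i^y$. Under $\mathbf Q'$, $\log\Gamma$ is a sum of bounded independent terms. By convexity of KL, its mean is at most $(1-\varepsilon)dA+o(d)$. Hence $\mathbf Q'(\Gamma\le B)\to1$ for $B=e^{(1-\varepsilon/2)dA}$.

Accept each example with label $y$ independently with probability $\Gamma\mathbf 1_{\{\Gamma\le B\}}/B$. Since $\alpha\ge A>0$, the ratio $n/B$ grows exponentially, and w.h.p. at least $n/(4B)$ examples are accepted. Given their indices, they are independent with law $\mathbf Q'(\cdot\mid\Gamma\le B)$. This law is within $o(1)$ of $\mathbf Q'$ in total variation, so the same union bound applies.

The rest of the proof holds for every dataset that contains such sets. Fix $w,y,\mu$ satisfying the hypothesis. Draw $j$ uniformly from $\mathcal J_y$, and then draw independent masks
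$$u_i\sim\mathrm{Bernoulli}\big(\mu_i(x_{ji})/Q_i^y(x_{ji})\big).$$
Denote this law by $\tilde{\mathbb P}$. For small $\varepsilon$,
$$\tilde{\mathbb E}M_j(w)\le d\big(y\,m(w,\mu)+C\varepsilon\|w\|\big)\le-\eta d\|w\|/2.$$
Since $M_j(w)\ge-d\|w\|$, it follows that $\tilde{\mathbb P}(M_j(w)\le0)\ge\eta/2$.

Let $V$ be the log-likelihood ratio of the tilted mask law, given $j$, to the dropout law. Given $j$, it is a sum of independent terms with means $\mathrm{kl}(\mu_i(x_{ji})/Q_i^y(x_{ji}))$. Their second moments are uniformly bounded, because $v\log^2v$ is bounded on $[0,1]$. The frequency conditions give
$$\tilde{\mathbb E}V\le d(K_y(\mu)+C\varepsilon),\qquad\widetilde{\operatorname{Var}}\,V\le C(\varepsilon d^2+kd),$$
where $C$ does not depend on $\mu$ or $\varepsilon$.

Since $k=o(d)$, Chebyshev's inequality gives $\tilde{\mathbb P}\big(V>d(K_y(\mu)+\eta/2)\big)\le\eta/4$ for small $\varepsilon$ and large $d$. Therefore
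$$R(w)\ge\frac{|\mathcal J_y|\log2}n\,\tilde{\mathbb E}\big[e^{-V}\mathbf 1_{\{M_j(w)\le0\}}\big]\ge\frac{\eta\log2}{16}\,e^{-d(A+K_y(\mu)+\eta/2)}.$$
This implies the claim for large $d$. ∎

**Lemma 5 (Local limit).** *Let $0<\sigma<t$, and let $\gamma$ be a compactly supported law that is not supported on any $\delta\mathbb Z$. Let $M=b+\sum_{i\le d}u_ia_i$, where the deterministic numbers $b,a_i$ depend on $d$ and satisfy*
$$W_1\Big(\frac1d\sum_i\delta_{a_i},\gamma\Big)\to0,\qquad\frac bd\to-\int a\,r(\sigma a)\,d\gamma(a).$$
*Then*
$$\frac{\mathbb E[M\ell'(tM)]}{\mathbb E|\ell'(tM)|}\to\frac\pi t\cot\frac{\pi\sigma}t.$$

*Proof.* Let $\gamma$ be supported in $[-U+1,U-1]$. Convergence in $W_1$ gives $\sum_{|a_i|>U}|a_i|=o(d)$. Conditioning on the masks of these coordinates replaces the corresponding $a_i$ by zero and changes $b$ by $o(d)$, uniformly. This preserves both hypotheses. The ratio is a weighted average of the conditional ratios, so we may assume $|a_i|\le U$.

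The decreasing functions $z\mapsto b/d+\frac1d\sum_ia_ir(za_i)$ converge to a strictly decreasing function with root $\sigma$. They therefore have roots $\sigma_d\to\sigma$. Tilt the law of $u$ by $e^{-\sigma_dM}$, and write $\tilde{\mathbb E}$ for the new expectation. The masks are now independent Bernoulli$(r(\sigma_da_i))$ variables. The variable $M$ is centered, with variance $(v+o(1))d$ for some $v>0$. Its characteristic function satisfies
$$|\chi(\xi)|\le\exp\Big(-c\sum_i\sin^2(\xi a_i/2)\Big).$$

For $l=0,1$, put $\phi_{d,l}(z)=z^le^{\sigma_dz}/(1+e^{tz})$. The required ratio is $-\tilde{\mathbb E}\phi_{d,1}(M)/\tilde{\mathbb E}\phi_{d,0}(M)$. These functions and their first two derivatives are bounded by $Ce^{-c|z|}$, so $|\hat\phi_{d,l}(\xi)|\le C/(1+\xi^2)$. By Fourier inversion,
$$\sqrt d\,\tilde{\mathbb E}\phi_{d,l}(M)=\frac{\sqrt d}{2\pi}\int\hat\phi_{d,l}(\xi)\chi(\xi)\,d\xi.$$
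Fix a large $\Xi$ and split the integral into three ranges.

1. For $|\xi|\le1/U$, we have $|\chi(\xi)|\le e^{-cd\xi^2}$. By the central limit theorem and dominated convergence, the contribution tends to $(2\pi v)^{-1/2}\int z^le^{\sigma z}(1+e^{tz})^{-1}dz$.
2. For $1/U\le|\xi|\le\Xi$, the average $\frac1d\sum_i\sin^2(\xi a_i/2)$ converges uniformly to a positive continuous function. The contribution tends to zero.
3. For $|\xi|>\Xi$, use that at least $cd$ coordinates satisfy $c\le|a_i|\le U$. By Jensen's inequality, $|\chi(\xi)|$ is at most the average of $\exp(-c'd\sin^2(\xi a_i/2))$ over these coordinates. Its integral over any unit interval is thus at most $C/\sqrt d$. The contribution is at most $C/\Xi$.

Let $d\to\infty$ and then $\Xi\to\infty$. Since
$$\int\frac{e^{\sigma z}}{1+e^{tz}}\,dz=\frac\pi{t\sin(\pi\sigma/t)},$$
the ratio tends to $-\partial_\sigma\log\frac\pi{t\sin(\pi\sigma/t)}=\frac\pi t\cot\frac{\pi\sigma}t$. ∎

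#### Proof for Theorems 1 and 2

**Shape.** Fix a small $\rho>0$. Put $\zeta=\rho^2$, and apply Lemma 4 with $\eta=\zeta\min(1,I)/8$. For $w\ne0$, there are two possibilities.

*(1) Suppose $|m(w,\nu)|\ge\zeta\|w\|$.* Choose $y$ with $y\,m(w,\nu)\le-\zeta\|w\|$, and put
$$\mu=(1-\zeta/2)\nu+(\zeta/2)pQ^y.$$
Then $y\,m(w,\mu)\le-\zeta\|w\|/2$. Since $K_y$ is convex and $K_y(pQ^y)=0$, Lemma 2 gives $K_y(\mu)\le(1-\zeta/2)I+o(1)$. Hence
$$R(w)\ge\Lambda e^{d\zeta I/4}.\tag{9}$$

*(2) Suppose $|m(w,\nu)|<\zeta\|w\|$.* Then $\|w\|\le\zeta\|w\|+2\|f\|$, and so $\|f\|\ge\|w\|/3$. Put $D=\min_{\lambda\ge0}\|g^+-\lambda f\|$. Linear programming duality gives an array $v$ with entries in $[-1,1]$ such that $\langle v,g^+\rangle=D$ and $\langle v,f\rangle\le0$. Put
$$\mu=\nu+\rho v-6\zeta\operatorname{sign}f.$$
Then $m(w,\mu)\le\zeta\|w\|-6\zeta\|f\|\le-\zeta\|w\|$.

For small $\rho$, the entries of $\mu/Q^+$ lie in a fixed compact subset of $(0,1)$. Taylor's theorem and (5) give $K_+(\mu)\le K_+(\nu)-\rho D+C\rho^2$. Hence
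$$R(w)\ge\Lambda e^{d(\rho D-C\rho^2)},\tag{10}$$
where $C$ does not depend on $\rho$ or $w$.

Since $\rho$ is arbitrary, (9), (10) and Lemma 3 give
$$\inf R=\Lambda e^{o_P(d)}.\tag{11}$$
They also show that every near-minimizer satisfies $m(w,\nu)/\|w\|\to0$ and $D\to0$. Because $I>0$, the norm $\|g^+\|$ is bounded away from zero, so the optimal multiplier in $D$ is positive w.h.p. As $g^+=s_+f^*$, this proves (a).

We also need the bias. For a near-minimizer, $\|\lambda w\|\le3\|\lambda f\|$ w.h.p. If $\|\lambda f-f^*\|\to0$, this is bounded, and so $m(\lambda w,\nu)\to0$. Since $m(w^*,\nu)=0$, we obtain
$$\|\lambda f-f^*\|\to0\quad\Longrightarrow\quad\|\lambda w-w^*\|\to0.\tag{12}$$

**Scale.** Assume a regular, non-lattice case, and choose $\lambda$ with $\|\lambda\hat w-w^*\|\to0$. Define
$$G(t)=\min_\beta R(\beta,t\lambda\hat f).$$
This function is convex and is minimized at $t=1/\lambda$. It is differentiable because $\partial_\beta^2R>0$.

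Fix $t\ne1$ with $t>\max(s_+,s_-)$. Write the minimizer defining $G(t)$ as $th$, where $h=(\beta_h,\lambda\hat f)$. By (6) and Lemma 3,
$$R(th)\le R(t\lambda\hat w)\le Ce^{d\|\lambda\hat w-w^*\|}\,\frac1n\sum_je^{S_j}\le\Lambda e^{o_P(d)}.$$
Thus $th$ is a near-minimizer, and (12) gives $\|h-w^*\|\to0$.

Optimality of the bias implies that
$$N=\frac1n\sum_{j:\,y_j=y}\mathbb E_u|\ell'(tM_j(h))|$$
is the same for both labels. It also gives
$$G'(t)=\frac1n\sum_j\mathbb E_u\big[M_j(h)\,\ell'(tM_j(h))\big].$$
We have $\ell(z)\le2(1+|z|)|\ell'(z)|$, and $|M_j(h)|\le Cd$ w.h.p. Hence (11) implies $N\ge\Lambda e^{-o_P(d)}$.

Fix $\varepsilon>0$. Since $(1+|z|)|\ell'(tz)|\le Ce^{-s_yz}$, Lemma 3 shows that the $\varepsilon$-atypical examples contribute at most $\Lambda e^{-cd+o_P(d)}=o_P(N)$ to both sums.

For every other example, with label $y$, apply Lemma 5 with
$$a_i=y\lambda\hat f_i(x_{ji}),\qquad b=y\beta_h,\qquad\sigma=s_y,\qquad\gamma=\gamma_y.$$
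The law $\gamma_y$ is non-lattice, since it has the same support as the law of $yT(L)$. The $W_1$ error is at most $\varepsilon+\|h-w^*\|$. Moreover,
$$\int a\,r(s_ya)\,d\gamma_y=\lim y\langle\nu,f^*\rangle=-\lim b/d.$$
Lemma 5 holds along every admissible sequence. Its error is therefore uniformly small over these examples when $\varepsilon$ is small and $d$ is large. Letting $\varepsilon\to0$, we obtain
$$\frac{G'(t)}N\to\frac\pi t\Big(\cot\frac{\pi s_+}t+\cot\frac{\pi s_-}t\Big)=\frac{\pi\sin(\pi/t)}{t\sin(\pi s_+/t)\sin(\pi s_-/t)}.$$
This limit has the sign of $t-1$. By convexity, $1/\lambda\to1$, and so $\|\hat f-f^*\|\to0$.

**Explicit forms.** In a symmetric model, $T_{1/2,0}$ is odd, which gives $\Delta(1/2)=0$. The equation $H_{1/2}(z)=L$ is equivalent to $\tau\sinh\frac{z-L}2=p\sinh\frac L2$, which gives (4). Finally, $H_{1/2}'(0)=\tau\ne1$, so $T_{1/2,\theta}$ is the identity only for $\theta=1$. ∎

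#### Proof for Corollary 1

Differentiating (2) gives
$$H_{1/2}'(z)=\frac12\Big(1-\frac{1-2\tau}{p^2+\tau^2+2p\tau\cosh(z/2)}\Big).$$
Thus the odd map $T=T_{1/2,\theta}$ is linear if $\tau=1/2$ or $\theta=1$. Otherwise, it is strictly concave or strictly convex on $(0,\infty)$, so $T(L)/L$ is strictly monotone in $|L|$. Hence $T(L)$ is proportional to $L$ on the support exactly when (i) holds.

By conclusion (a), the quantity in (ii) tends to
$$\min_{\lambda\ge0}\int\sum_a|\lambda T(L(a))-L(a)|\,d\Pi.$$
This vanishes exactly under (i).

For (iii), recall that $\beta^*=0$. By (12), a positive multiple of the trained score differs from $\sum_iT(L_i(x_i))$ by $o_P(d)$, uniformly in $x$. This holds with or without the test-time factor $p$.

We use the Gärtner–Ellis theorem [17]: if $\frac1d\log\mathbb Ee^{tX_d}$ converges for all real $t$ to a finite differentiable function, then $X_d/d$ satisfies a large deviation principle whose rate is the Legendre transform of that function. Apply it to $X_d=y\sum_iT(L_i(x_i))$. The limiting mean is positive. The rate is continuous near zero, because $T(L)$ takes both signs on every informative feature. The error exponent therefore converges to
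$$-\min_{t\ge0}\int\log\sum_aP^+(a)e^{-tT(L(a))}\,d\Pi,$$
and the minimum is attained.

By symmetry and the inequality of arithmetic and geometric means,
$$\sum_aP^+(a)e^{-tT(L(a))}=\frac12\sum_a\Big(P^+(a)e^{-tT(L(a))}+P^-(a)e^{tT(L(a))}\Big)\ge\sum_a\sqrt{P^+(a)P^-(a)}.$$
Equality holds exactly when $2tT(L)=L$. The Bayes score, for which $T$ is the identity, attains equality. The trained score attains it exactly under (i), and otherwise has a strictly smaller exponent. ∎
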